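# A Tight Approximation Threshold for Replanning in Reversible Stochastic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Many probabilistic planners consider only the likely outcomes of actions, and plan again when surprised. We determine how far this can be improved, in the worst case, in *reversible* domains. There, actions follow the edges of an undirected graph and slip to another edge of the same length with probability at most $p<1/2$. Replanning along shortest paths is within a factor $1/(1-2p)$ of optimal. We prove that, for domains described by circuits, achieving any smaller constant factor is PSPACE-hard, even when the deterministic problem is trivial and its plans have polynomial length. Hence no polynomial-time planner has a better guarantee, even with a SAT oracle, unless the polynomial hierarchy collapses. The proof rests on an interactive proof for PSPACE that stays sound when the prover chooses almost all the challenges. This also gives a nearly tight result for goal probabilities in domains with dead ends.

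The hard reversible domains have either widely different costs or many actions per state. When both are bounded and plans have polynomial length, we show that the optimal cost can be approximated within any fixed factor above 1 inside the polynomial hierarchy. With polynomially bounded costs and plans of any length, it can be approximated in polynomial space.

## 1 Introduction

Planning with uncertainty is believed to be much harder than classical planning. For plans of polynomial length the complexity rises from NP to PSPACE, and for plans of any length it rises from PSPACE to EXPTIME [Bylander, 1994; Littman, 1997]. Yet planners that ignore most of the uncertainty often do well.

The algorithm HDP($i,j$) of Bonet and Geffner [2003] plans for the trajectories with a limited amount of surprise and replans during execution. In their experiments it lost little quality, and even the greedy policy for the deterministic relaxation $h_{min}$ did well. They left open how good these two methods are. The success of FF-Replan [Yoon *et al.*, 2007] later made the issue central to the field. The usual explanation is that replanning works when surprises can be undone, and that more careful reasoning pays when they cannot [Little and Thiébaux, 2007].

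In this paper we ask whether any efficient amount of further reasoning gives a better guarantee than replanning. We obtain three results, all for models described by circuits.

The first is an exact threshold for *reversible* models, in which the agent moves on an undirected graph and slips with probability at most $p<1/2$. Replanning is easily seen to be within a factor $1/(1-2p)$ of optimal. We show that every smaller constant factor is PSPACE-hard, already with six actions per state and two cost values, or with unit costs and exponentially many actions. Unless the polynomial hierarchy collapses, the factor is therefore not improved by any polynomial-time planner, even one that solves NP problems for free. This covers polynomial-length planning for a fixed number of surprises, and optimization over polynomially many sampled futures.

The difficulty is that the usual hardness proofs need random events that the agent must accept, while a reversible model lets it take any of them back. We overcome this with an interactive proof that stays sound when the prover dictates all but an arbitrarily small fraction of the challenges.

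The second result concerns dead ends. A classical plan with $N$ noisy actions succeeds with probability at least $(1-p)^N$. For every $\gamma>0$, it is PSPACE-hard to distinguish models that can be solved with certainty from models in which no policy beats that probability by more than a factor $2^{N^\gamma}$.

The third result shows where the hardness ends. If the outcomes of each action differ in optimal cost by a bounded amount, a bounded number of linear systems suffices to approximate the optimal cost, provided the number of actions per state is bounded too. For reversible models with bounded costs, bounded branching and plans of polynomial length, this places approximation in the polynomial hierarchy. With polynomially bounded costs and plans of any length, the same method runs in polynomial space, which is the complexity of classical planning.

## 2 Preliminaries

### 2.1 Model

We use stochastic shortest-path models [Bertsekas, 1995], consisting of:

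M1. a finite set of states $S$, an initial state $s_0$, and terminal goal states $G$;

M2. a finite set of actions $A(s)$ for each non-goal state $s$;

M3. outcome probabilities $P_a(s'|s)$ and positive integer costs $c(a,s)$.

Except in Section 6, we also assume:

M4. from each state, some trajectory of positive probability leads to a goal.

Policies may be randomized and may depend on the history. A run that never reaches a goal has infinite cost. The optimal expected cost $V^*$ is finite, vanishes on $G$, and satisfies

$$V^*(s)=\min_{a\in A(s)}\Big[c(a,s)+\sum_{s'}P_a(s'|s)V^*(s')\Big].\tag{1}$$

It is attained by a stationary deterministic policy $\pi^*$ that reaches a goal with probability 1.

Fix a rational $p\in(0,1/2)$ and put

$$\lambda=\frac1{1-2p}.$$

A model is **$p$-reversible** if there is an undirected graph on $S$, with lengths on its edges, such that:

R1. the actions in a non-goal state $s$ are the edges at $s$, and each costs its length;

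R2. an action takes the agent along its own edge with probability at least $1-p$;

R3. otherwise the agent *slips* along another edge at $s$ of the same length.

We write $h(s)$ for the distance from $s$ to $G$ in this graph. It is the optimal cost when slips are ignored. It is also the optimal cost when the agent may pick the outcomes, which is the heuristic $h_{min}$.

### 2.2 Complexity

A model is described by Boolean circuits, with states and actions encoded as bit strings. The circuits recognize states, goals and applicable actions. They also return the cost of an action and the list of its outcomes with their rational probabilities.

To *approximate $V^*(s_0)$ within $\rho$* is to return a number between $V^*(s_0)$ and $\rho V^*(s_0)$. An *online planner* is a randomized algorithm that receives the description and the history, and returns an action in polynomial time. We allow it an oracle in the polynomial hierarchy PH. A SAT oracle already supplies optimal classical plans of polynomial length. If PSPACE = PH, the hierarchy collapses.

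We use the following known facts.

F1. Deciding the truth of a quantified Boolean formula (QBF) with a 3-CNF matrix is PSPACE-complete [Stockmeyer and Meyer, 1973].

F2. If $X$ lies in an interval of length $w$, then $E[e^{u(X-EX)}]\le e^{u^2w^2/8}$ for all real $u$. Consequently, if each increment of a submartingale lies in an interval of length 2, the probability that it falls at least $x$ below its initial value within $n$ steps is at most $e^{-x^2/(2n)}$ [Hoeffding, 1963].

F3. Consider a sum of non-negative rationals indexed by strings of polynomial length, each computable in polynomial time with a PH oracle. With another PH oracle, the sum can be approximated within $1+\eta$ in time polynomial in the input and $1/\eta$. This is the relativized approximate counting of Stockmeyer [1985], after rounding the terms.

F4. Iterated sums, iterated products and determinants of integers can be computed in space polylogarithmic in their input size [Borodin, 1977; Borodin *et al.*, 1983].

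F5. The field with $2^L$ elements can be constructed deterministically in time polynomial in $L$ [Shoup, 1990].

## 3 Replanning

The **replanning policy** follows a shortest path to a goal, and computes a new one after each slip. When $h$ is polynomially bounded, it is an online planner with a SAT oracle. For $p\le1/3$, the outcomes it plans for are exactly those of plausibility 0 in the sense of [Bonet and Geffner, 2003]. Its guarantee follows from a standard drift argument.

**Theorem 1 (Guarantee)** *In a $p$-reversible model, the expected cost $V^\pi$ of the replanning policy satisfies $h\le V^*\le V^\pi\le\lambda h$. With unit costs, the same holds for the greedy policy with respect to $h_{min}$.*

*Proof.* By R1 and R3, a run is a walk in the graph whose length equals its cost. Hence $h\le V^*$.

Let $a=\pi(s)$ have cost $c$. Its intended outcome has value $h(s)-c$, and every other outcome has value at most $h(s)+c$. Thus

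$$\sum_{s'}P_a(s'|s)h(s')\le h(s)-(1-2p)c.\tag{2}$$

Summing (2) along a run bounds the expected cost of any finite number of steps by $\lambda h(s)$. This gives $V^\pi\le\lambda h$. With unit costs the greedy action minimizes the left side of (2), so it satisfies (2) as well. ∎

Replanning can lose this factor because it does not distinguish routes on which slips are harmless from routes on which they must be undone. We will show that telling them apart is PSPACE-hard.

## 4 Verification

An interactive proof can be viewed as a planning problem, with the prover's messages as actions and the verifier's challenges as outcomes. Suppose the standard proof for QBF [Lund *et al.*, 1992; Shamir, 1992] is placed in a reversible model. The agent can then undo outcomes until one challenge takes a value it likes. A single such challenge turns a false claim into a true one, and with $r$ rounds this adds only an $O(1/r)$ fraction to the cost. Sequential and parallel repetition leave that fraction unchanged.

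Our verifier never discards a claim, and it works on all stages of the proof in every round, using one common challenge. A challenge chosen by the prover then delays the verifier by one round but cannot erase its progress.

We use the arithmetization of Shen [1992]. Let $\psi=Q_1x_1\cdots Q_nx_n\,\varphi$, where $\varphi$ has $\mu\ge1$ clauses, and let $\mathbb F$ be the field with $2^L$ elements. Let $f_0$ be the usual polynomial of degree at most $3\mu$ that agrees with $\varphi$ on Boolean points. For a variable $x_j$, write $f^0$ and $f^1$ for the results of setting $x_j$ to 0 and 1 in $f$, and define

$$\forall_jf=f^0f^1,\qquad \exists_jf=1-(1-f^0)(1-f^1),\qquad R_jf=(1-x_j)f^0+x_jf^1.$$

For $j=n,\dots,1$, apply $R_1,\dots,R_n$ and then the operator for $Q_j$. This produces polynomials $f_0,\dots,f_r$ on $\mathbb F^n$, where $r=n(n+1)$.

The operator $R_j$ preserves values at Boolean points, makes the degree in $x_j$ at most 1, and raises no other individual degree. Quantifiers are therefore applied only to multilinear polynomials. It follows that:

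1. every $f_i$ has total degree at most $d=3\mu n$;
2. $f_r(0,\dots,0)$ is 1 if $\psi$ is true and 0 otherwise;
3. $f_0$ can be evaluated in polynomial time;
4. for $i\ge1$, $f_i(x)=\Phi_i\big(x,f_{i-1}(x^0),f_{i-1}(x^1)\big)$, where $x^0,x^1$ result from setting one coordinate of $x$, determined by $i$, to 0 and 1, and $\Phi_i$ is one of the three expressions above.

Let $T$ be any number of rounds with $2T\le 2^L$. Fix distinct $w_1,\dots,w_{2T}\in\mathbb F$, and put $D=2Td$.

A **claim at level $i$** is a pair $(x,v)$, and it is *true* if $f_i(x)=v$. The verifier keeps a list $\Lambda_i$ of claims for each level. If $i\ge1$ and $\Lambda_i$ holds $(x_1,v_1),\dots,(x_k,v_k)$, its **curve** is the polynomial map $\Gamma_i:\mathbb F\to\mathbb F^n$ of degree less than $2k$ with

$$\Gamma_i(w_{2j-1})=x_j^0,\qquad \Gamma_i(w_{2j})=x_j^1\qquad(1\le j\le k).$$

A univariate polynomial $g$ **supports** $\Lambda_i$ if $v_j=\Phi_i(x_j,g(w_{2j-1}),g(w_{2j}))$ for all $j$. The verifier is shown in Alg. 1.

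```
Λ_r := [((0,...,0), 1)];  all other lists are empty
for t := 1 to T do
    I := the levels i ≥ 1 whose lists are not empty
    compute the curve Γ_i for each i in I
    read a message m_t = (g_1,...,g_r), each g_i of degree ≤ D
    if g_i does not support Λ_i for some i in I then reject
    read one challenge y_t in F
    for each i in I do append (Γ_i(y_t), g_i(y_t)) to Λ_(i-1)
    if Λ_0 holds a false claim then reject
accept
```
*Algorithm 1: The cumulative verifier.*

A list gains at most one claim per round, so $k\le T$ whenever a curve is computed. Challenges are strings of $L$ bits, and messages are strings of $M=r(D+1)L$ bits. The verifier runs in time polynomial in $|\psi|$, $T$ and $L$. Note that $r$ and $d$ do not depend on $T$ or $L$.

A *transcript* is any sequence $m_1,y_1,\dots,m_T,y_T$. Round $t$ is **open** if the verifier has not rejected in an earlier round, and **closed** otherwise.

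**Theorem 2 (Robustness)** *a) If $\psi$ is true, the prover has a strategy that is accepted on every sequence of challenges.*

*b) If $\psi$ is false, each open round $t$ has a set $B_t$ of at most $D$ challenges, determined by $m_1,y_1,\dots,y_{t-1},m_t$, with the following property. In every transcript, at most $r$ open rounds have $y_t\notin B_t$.*

*Proof.* a) The prover sends $g_i=f_{i-1}\circ\Gamma_i$, which has degree at most $D$. By property 4 this polynomial supports a list of true claims, and the claim it generates is true. So all claims remain true and no test fails.

b) At the start of an open round, let $i$ be the lowest level holding a false claim. It exists because the initial claim is false. It is at least 1 because the round is open.

If $g_i$ does not support $\Lambda_i$, put $B_t=\emptyset$; the verifier rejects in this round. Otherwise $g_i\ne f_{i-1}\circ\Gamma_i$, since by property 4 the latter cannot support a list with a false claim. Let $B_t$ be the set of points where these two polynomials agree. It has at most $D$ elements. If $y_t\notin B_t$, then either the verifier rejects or a false claim enters level $i-1$.

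Claims are never removed, so the lowest false level never rises. The open rounds with $y_t\notin B_t$ therefore start at distinct levels in $\{1,\dots,r\}$. ∎

Part b) assumes nothing about how the challenges are produced. To survive, a dishonest prover must steer all but $r$ of them into small sets, however large $T$ is.

## 5 Hardness

We now build a reversible model in which a slip is harmless while the verifier has not rejected, and is a step backwards afterwards. If the formula is false, the agent pays for its slips almost everywhere. Before rejection it must undo them to steer the challenges, and after rejection it must undo them to advance.

Fix a rational $\delta\in(0,1)$. Given $\psi$, let $T=\lceil r/\delta\rceil$ and $D=2Td$. Choose an integer $L=O(\log (TD))$ so large that

$$L\ge1/\delta,\qquad 2^L\ge2T,\qquad \lambda TLD\,e^{-\delta^2L/(2\lambda)}\le\delta.\tag{3}$$

Put $K=\lceil2M/\delta\rceil$.

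**States.** A state consists of registers $m_1,\dots,m_T\in\{0,1\}^M$, a cursor in $\mathbb Z_M$, and a bit string $y$ of length at most $TL$. The string is divided into blocks $y_1,y_2,\dots$ of $L$ bits. Block $t$ is open or closed as round $t$ is, and this depends only on $m_1,y_1,\dots,m_{t-1},y_{t-1}$. We require closed blocks to contain only zeros.

Initially $y$ is empty and everything else is zero. The goals are the states with $|y|=TL$. A state is at **boundary $t$** if $|y|=(t-1)L$.

**Edits.** At boundary $t\le T$, the agent may shift the cursor by $\pm1$ or flip the bit of $m_t$ under the cursor. Edits are deterministic and cost 1. They do not change the status of blocks $1,\dots,t$.

**Moves.** A move appends a bit to $y$, or deletes its last bit if there is one. It costs $K$ and slips with probability $p$, as in Table 1. The first block is always open, so every listed slip is possible.

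| block of position $\lvert y\rvert+1$ | intended outcome | slip |
|---|---|---|
| open | append 0 | append 1 |
| open | append 1 | append 0 |
| closed | append 0 | delete |
| either | delete | append 0 |

*Table 1: The moves and their slips.*

Each edit has an inverse edit, and appending and deleting are inverse to each other. Each slip is the intended outcome of another move. So the model is $p$-reversible, with at most six actions per state. Since appending 0 is always allowed,

$$h(s)=K\,(TL-|y|).$$

There is also a **unit-cost version**. It has $K=1$ and no cursor, and a single edit at boundary $t$ overwrites $m_t$ with any other string.

**Theorem 3 (Threshold)** *Fix rationals $p\in(0,1/2)$ and $\delta\in(0,1)$. A QBF $\psi$ can be mapped in polynomial time to the description of a $p$-reversible model in which $h$ is polynomially bounded and computable in polynomial time, such that:*

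*a) if $\psi$ is true, some policy has cost at most $(1+\delta)h(s_0)$ on every run;*

*b) if $\psi$ is false, every policy has cost at least $(1-\delta)^2\lambda h(s_0)$ with probability at least $1-\delta$.*

*The model can be taken to have at most six actions per state and two polynomially bounded cost values, or to have unit costs and exponentially many actions. In both cases, approximating $V^*(s_0)$ within any constant $\rho<\lambda$ is PSPACE-hard.*

*Proof.* The circuits only have to run Alg. 1 on the recorded transcript, so they can be built in polynomial time.

a) At each boundary the agent writes the message given by Theorem 2a, and then tries $L$ times to append 0. All blocks are open, so every move lengthens $y$. The cost is at most $T(2M+KL)\le(1+\delta)KTL$. In the unit-cost version it is at most $T(1+L)\le(1+\delta)TL$.

b) Fix a policy. We count only moves, so the argument applies to both versions. For a state $s$ at boundary $t\le T$, let $B(s)$ be the set $B_t$ of Theorem 2b if block $t$ is open, and $\{0^L\}$ if it is closed. In both cases $|B(s)|\le D$. Put $\ell=(1-\delta)\lambda L$.

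*Step 1: reaching a given string is slow.* Condition on any history that ends with string $y$ and with a move about to be made. Fix $z\in\{0,1\}^L$. Let $X_j$ be the distance from the current string to $yz$ after $j$ further moves, measured in the infinite binary tree of strings. Then $X_0=L$, and each move changes the distance by $\pm1$.

The two outcomes of a move are distinct neighbours in the tree, so at most one of them is closer to $yz$. The distance therefore decreases with conditional probability at most $1-p$. Hence $X_j+j/\lambda$ is a submartingale whose increments lie in an interval of length 2. We freeze it if the run makes no more moves.

If $X_j=0$ for some $j\le\ell$, the submartingale has fallen by at least $\delta L$. By F2 this has probability at most $e^{-\delta^2L/(2\lambda)}$.

*Step 2: with high probability no attempt is fast.* Call a move **lucky** if it is made from a boundary state $s$, with string $y$, and within $\ell$ moves, counting this one, the string equals $yz$ for some $z\in B(s)$.

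The set $B(s)$ is fixed when the move is made. By Step 1, for each $k$ the $k$-th move exists and is lucky with probability at most $De^{-\delta^2L/(2\lambda)}$. By (3), with probability at least $1-\delta$ none of the first $\lfloor\lambda TL\rfloor$ moves is lucky.

*Step 3: such a run is expensive.* If the run never reaches a goal, or makes more than $\lambda TL$ moves, its cost exceeds the claimed bound. Otherwise none of its moves is lucky.

For $t\le T$, let $\tau_t$ be the last time the run is at boundary $t$, and let $\tau_{T+1}$ be the time it reaches the goal. The action at time $\tau_t$ is a move, and afterwards $|y|>(t-1)L$ always. So $m_1,\dots,m_t$ and $y_1,\dots,y_{t-1}$ already have their final values at time $\tau_t$. In particular, the set $B(s)$ at that time is the one determined by the final transcript. At time $\tau_{t+1}$ the string is the final $y_1\cdots y_t$.

Apply Theorem 2b to the final transcript. All but at most $r$ of its open blocks lie in their sets, and all its closed blocks do. For each such block $t$, more than $\ell$ moves are made between $\tau_t$ and $\tau_{t+1}$, since otherwise the move at $\tau_t$ would be lucky. These intervals are disjoint, so the cost is at least

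$$K(T-r)\ell\ \ge\ (1-\delta)^2\lambda KTL\ =\ (1-\delta)^2\lambda h(s_0).$$

Finally, given $\rho<\lambda$, choose $\delta$ with

$$\rho(1+\delta)<(1-\delta)^3\lambda.\tag{4}$$

An approximation within $\rho$ then separates the two cases, and F1 gives the hardness. ∎

The limit also applies to planners that only act and never report a value.

**Theorem 4 (Optimality)** *Let $\rho<\lambda$. If an online planner with a PH oracle has expected cost at most $\rho V^*(s_0)$ on all models of either family in Theorem 3, then PSPACE = PH.*

*Proof.* Choose $\delta$ as in (4). Simulate the planner until it reaches a goal or its cost reaches $\lambda h(s_0)$, which takes polynomially many steps. Let $Y\in[0,\lambda]$ be the cost, truncated at $\lambda h(s_0)$ and divided by $h(s_0)$.

If $\psi$ is true then $EY\le\rho(1+\delta)$. If it is false then $EY\ge(1-\delta)^3\lambda$. A constant number of simulations separates the cases with bounded error. So QBF is in BPP relative to a PH oracle, and hence in PH. ∎

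## 6 Dead Ends

We now drop M4 and reversibility, and consider the probability of reaching a goal. Say that a model has **$N$ tosses** if every run has polynomial length and contains exactly $N$ actions with two outcomes, of probabilities $1-p$ and $p$. All other actions are deterministic.

A plan for the likely outcomes succeeds with probability at least $(1-p)^N$. Suppose some policy succeeds surely. Then, for fixed $i$, a SAT oracle can find a polynomial-size plan covering all runs with at most $i$ surprises. This improves the bound by a factor $\Theta(N^i)$. We show that a factor $2^{N^\gamma}$ is out of reach, by running several cumulative verifiers at different scales on one stream of tosses.

**Theorem 5 (Goal Probability)** *Fix a rational $p\in(0,1/2]$ and $\gamma>0$. Given the description of a model with $N$ tosses, together with a plan that succeeds on the likely outcomes, it is PSPACE-hard to distinguish the following cases:*

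*a) some policy reaches a goal on all $2^N$ sequences of outcomes;*

*b) every deterministic policy reaches a goal on at most $2^{N^\gamma}$ sequences, so that no policy succeeds with probability above $2^{N^\gamma}(1-p)^N$.*

*Proof.* Let $q=\lceil3/\gamma\rceil$. Given $\psi$, choose an integer $W\ge r$, polynomial in $|\psi|$, such that $N=W^{q+1}$ satisfies

$$W\ge q\,\big(2+\log_2(2Nd)\big)+2.\tag{5}$$

For $j=1,\dots,q$, let verifier $j$ be Alg. 1 with $L=W^j$ and $T=N/W^j$. Condition (5) gives $2^L\ge2T$, and all the sets $B_t$ have at most $2Nd$ elements.

The tosses produce a stream of $N$ bits, with 0 as the likely outcome. Verifier $j$ cuts the stream into *$j$-blocks* of $W^j$ bits and uses them as its challenges. Before each $j$-block starts, the agent writes the message for verifier $j$, bit by bit. The state records everything written and tossed.

A final state is a goal if all verifiers accept or if the stream is all zeros. Thus any plan succeeds on the likely outcomes. If $\psi$ is true, Theorem 2a gives case a).

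Let $\psi$ be false, and fix a deterministic policy. Consider a stream accepted by all verifiers. Call a $j$-block *regular* if it lies in the corresponding set $B_t$ of verifier $j$. That set is determined by the part of the stream before the block. By Theorem 2b, at most $r$ of the $j$-blocks are irregular for each $j$.

Encode the stream by encoding its $W$ many $q$-blocks from left to right. A block is encoded by one bit saying whether it is regular, followed by:

- its index in its set, if it is regular;
- the encodings of its $W$ many $(j-1)$-blocks, if it is an irregular $j$-block with $j>1$;
- its $W$ bits, if it is an irregular 1-block.

A decoder that knows the policy recovers the stream from left to right, so the code is prefix-free. At most $rW$ blocks are encoded at each scale. By (5), the length is at most

$$qrW\big(2+\log_2(2Nd)\big)+rW\ \le\ rW^2-1\ \le\ N^\gamma-1.$$

Counting the zero stream as well, at most $2^{N^\gamma}$ streams lead to a goal. Each has probability at most $(1-p)^N$, and a randomized policy is a mixture of deterministic ones. ∎

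By F3, the success probability of an online planner with a PH oracle can be approximated within a factor 2 in PH. Applying the theorem with $\gamma/2$ shows that, unless PSPACE = PH, no such planner achieves $2^{N^\gamma}(1-p)^N$ on all the surely solvable models constructed above.

The proof also shows that PSPACE has public-coin proofs that remain sound when the $N$ coins come from any distribution of min-entropy at least $N^\gamma+1$.

## 7 Approximation

Each family in Theorem 3 lets the agent make many binary decisions for the price of one slip, through cheap actions or through many actions. We show next that this is necessary unless PSPACE = PH.

Say that a model has **spread** at most $\Delta$, for an integer $\Delta\ge1$, if $|V^*(s')-V^*(s'')|\le\Delta$ whenever $s'$ and $s''$ are possible outcomes of the same action in the same state.

A $p$-reversible model with largest cost $c_{max}$ has spread at most $\lceil2\lambda c_{max}\rceil$. Indeed, if $s$ and $s'$ are joined by an edge of length $c$, Theorem 1 with goal set $G\cup\{s'\}$ gives $V^*(s)\le\lambda c+V^*(s')$. Two outcomes of one action are at most two edges apart.

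Let $b\ge2$ bound the number of actions per state, and let $\delta\in(0,1]$ be rational. Put

$$z=1-\frac{\delta}{2\Delta^2},\qquad \alpha=-\ln z,\qquad k=\Big\lceil\frac{2\Delta^2\ln b}{\delta^2}\Big\rceil.$$

Then $\delta/(2\Delta^2)\le\alpha\le\delta/\Delta^2$.

For a stationary randomized policy $\pi$, let $Z(s)$ be the expectation of $z^C$, where $C$ is the cost of a run from $s$ and $z^\infty=0$. It is the unique solution, with $Z=1$ on $G$, of the linear system

$$Z(s)=\sum_a\pi(a|s)\,Q(a,s),\qquad Q(a,s)=z^{c(a,s)}\sum_{s'}P_a(s'|s)Z(s').\tag{6}$$

The right side of (6) is a monotone contraction. So a function that it does not increase is an upper bound on $Z$, and a function that it does not decrease is a lower bound.

Alg. 2 repeatedly solves (6) and reweights the actions. By M4, all the quantities it computes are positive.

```
π_0 := the uniform policy
for j := 0 to k-1 do
    solve (6) for π_j, obtaining Z_j and Q_j
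    π_(j+1)(a|s) := π_j(a|s) Q_j(a,s) / Z_j(s)
return U := -(1/α) ln Z_(k-1)
```
*Algorithm 2: Reweighting.*

**Theorem 6 (Convergence)** *For a model M1–M4 with spread at most $\Delta$ and at most $b$ actions per state, Alg. 2 returns $U$ with $V^*/(1+\delta)\le U\le(1+\delta)V^*$ in all states.*

*Proof.* Write $U_j=-\alpha^{-1}\ln Z_j$.

*Lower bound.* Let $\beta=\alpha/(1+\delta)$, so that $\alpha-\beta=\beta\delta\ge\beta^2\Delta^2/8$. For any action $a$ of cost $c\ge1$, F2 and (1) give

$$z^c\sum_{s'}P_a(s'|s)e^{-\beta V^*(s')}\le\exp\Big(-\alpha c-\beta\big(V^*(s)-c\big)+\frac{\beta^2\Delta^2}{8}\Big)\le e^{-\beta V^*(s)}.$$

Hence $Z_j\le e^{-\beta V^*}$, that is, $U_j\ge V^*/(1+\delta)$.

*Monotonicity.* By Jensen's inequality,

$$\sum_a\pi_{j+1}(a|s)Q_j(a,s)=\frac{\sum_a\pi_j(a|s)Q_j(a,s)^2}{Z_j(s)}\ge Z_j(s).$$

So $Z_{j+1}\ge Z_j$ and $U_{j+1}\le U_j$.

*Upper bound.* Let $a=\pi^*(s)$ have cost $c$. By concavity of the logarithm,

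$$\ln\frac{\pi_{j+1}(a|s)}{\pi_j(a|s)}=\ln\frac{Q_j(a,s)}{Z_j(s)}\ge\alpha\Big(U_j(s)-c-\sum_{s'}P_a(s'|s)U_j(s')\Big).$$

Sum this over $j<i$, for any $1\le i\le k$. The left sides add up to at most $\ln b\le c\ln b$. The average $\bar U$ of $U_0,\dots,U_{i-1}$ therefore satisfies

$$\bar U(s)\le\Big(1+\frac{\ln b}{\alpha i}\Big)c+\sum_{s'}P_a(s'|s)\bar U(s').$$

The function $\bar U$ is finite and vanishes on $G$, and $\pi^*$ reaches $G$ with probability 1. Iterating the inequality and using monotonicity gives

$$U_{i-1}\le\bar U\le\Big(1+\frac{\ln b}{\alpha i}\Big)V^*.\tag{7}$$

For $i=k$ the factor is at most $1+\delta$. ∎

The number of iterations depends neither on the number of states nor on the length of the runs. This has two consequences.

**Theorem 7 (Complexity)** *Fix $\rho>1$, and consider descriptions of models M1–M4.*

*a) Suppose that the spread and the number of actions per state are bounded by constants, and that a bound $N$ on $V^*$ over all states is given in unary. Then $V^*(s_0)$ can be approximated within $\rho$ in polynomial time with a PH oracle.*

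*b) If a bound on the spread is given in unary, then $V^*(s_0)$ can be approximated within $\rho$ in polynomial space, whatever the length of the plans.*

*Proof.* Take $\delta$ with $(1+\delta)^2<\rho$. We may assume $s_0\notin G$, so that $V^*(s_0)\ge1$. By Theorem 6, it suffices to compute $\ln Z_{k-1}(s_0)$ up to a small constant multiple of $\alpha$.

a) Here $k$ and $\alpha$ are constants. We show by induction on $j$ that $Z_j(s)$ can be computed within a factor $e^{\pm\eta}$, in time polynomial in the input and $1/\eta$, with a PH oracle.

By monotonicity and (7) with $i=1$, we have $Z_j(s)\ge e^{-(\alpha+\ln b)N}$. Now $Z_j(s)$ is a sum over the trajectories from $s$ to a goal, and those of cost above $H$ contribute at most $z^H$. So, for some $H=O(N+\log(1/\eta))$, dropping them changes the sum by a factor of at most $e^{\eta/3}$.

Each remaining term is a product of at most $H$ factors $\pi_j(a|s)P_a(s'|s)z^{c(a,s)}$. Since $\pi_j=\pi_0\prod_{i<j}Q_i/Z_i$, the induction hypothesis supplies each factor within $e^{\pm\eta/(3H)}$. By F3, the sum of the computed terms can be approximated within $e^{\pm\eta/3}$. This completes the induction. As $k$ is constant, only finitely many levels of PH are used.

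b) Here $k$ is polynomial, because action names have polynomial length. Written out explicitly, with the numbers $z^{c(a,s)}$, the model has size $E\le2^{poly}$, and it can be generated in polynomial space.

Run Alg. 2 exactly, with unreduced fractions and Cramer's rule. One iteration multiplies the maximum bit length by at most $E^{O(1)}$, so all intermediate data have size $2^{poly}$. By F4, each iteration takes polynomial space. We compose the $k$ iterations by recomputing their input bits on demand, which adds their space bounds. The lengths and leading bits of the numerator and denominator of $Z_{k-1}(s_0)$ give its logarithm to the required accuracy. ∎

For $p$-reversible models, part a) applies when costs and branching are bounded by constants and $h$ is polynomially bounded. So the restrictions of the two families in Theorem 3 cannot be combined unless PSPACE = PH.

Part b) applies whenever the costs are polynomially bounded. It shows that the gap problem of Theorem 3 is PSPACE-complete. It also shows that the gap problem for such models, with plans of any length, reduces in polynomial time to classical plan existence, which is PSPACE-complete [Bylander, 1994].

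## 8 Related Work

We have started from the question about HDP($i,j$) and $h_{min}$ in [Bonet and Geffner, 2003]. Related planners determinize the model [Yoon *et al.*, 2007], optimize in hindsight [Yoon *et al.*, 2008], or allow a bounded number of exceptions [Domshlak, 2013; Pineda and Zilberstein, 2019]. Little and Thiébaux [2007] construct problems that defeat replanners, and Hansson and Wahlberg [2026] bound the loss of rollout policies in terms of value errors. These works analyze particular methods, whereas Theorem 4 concerns all polynomial-time ones. In showing that a naive algorithm has the best possible ratio, it resembles the results of Håstad [2001] for constraint satisfaction.

The PSPACE-hardness of games against nature is due to Papadimitriou [1985]. The closest earlier results are those of Condon *et al.* [1997], who prove that several such games are PSPACE-hard to approximate. In those games random moves cannot be taken back. We know of no earlier tight threshold for replanning.

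The polynomials of Section 4 are Shen's, and the merging of claims by interpolation goes back to [Lund *et al.*, 1992]. What we add is the retention of all claims and the use of one challenge at all levels. Bellare *et al.* [1993] reduce the error of public-coin proofs with few coins, but their number of coins grows with the product of the number of rounds and the logarithm of the inverse error. Dodis *et al.* [2004] obtain interactive proofs from imperfect sources in which each block has fresh entropy. Theorem 5 needs only total entropy, as does the simulation of BPP by Zuckerman [1996].

The update in Alg. 2 is not new. It is the expectation-maximization update of planning as inference [Dayan and Hinton, 1997; Toussaint and Storkey, 2006], whose link with exponential utility is discussed by Rawlik *et al.* [2012]. The telescoping argument follows Arimoto [1972]. Our contribution there is to combine it with bounded spread and to derive Theorem 7.

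## 9 Summary

In reversible models described by circuits, replanning is within a factor $1/(1-2p)$ of optimal, and every smaller constant factor is PSPACE-hard. With dead ends and $N$ noisy actions, it is PSPACE-hard to tell certain success from success probability at most $2^{N^\gamma}(1-p)^N$. Both results follow from an interactive proof that survives the loss of almost all its random challenges.

These are worst-case statements, and they leave room for methods like HDP($i,j$) to improve on replanning in particular domains. For reversible models with bounded costs, bounded branching and plans of polynomial length, we have placed approximation of the optimal cost in the polynomial hierarchy, at a level that grows with the accuracy. Whether a SAT oracle alone suffices in that case remains open.
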